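# Penalized Generalized Estimating Equations with Large Clusters: The Oracle Property and Its Limits

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Wang, Zhou and Qu (2012) proved the oracle property of SCAD-penalized generalized estimating equations for $n$ clusters of fixed size, $s=o(n^{1/3})$ relevant covariates and errors with exponential tails. We allow clusters of any size. We assume bounded covariates, a well-conditioned true model, an analytic link and a regular parametric working correlation. Let $N$ be the total number of observations, and let $\gamma$ bound the eigenvalues of the true correlation matrices. If $s=o(\sqrt{N/\gamma})$, the oracle estimator exists and is asymptotically linear, under two moments and without any mixing condition. It solves the penalized equations above an explicit penalty level, provided that the nonzero coefficients exceed a multiple of the penalty. For $n\to\infty$ clusters of size $m$, bounded $\gamma$ and $p$ candidate covariates, this level vanishes if and only if $\log p=o(n\log 2m)$. Thus both $s$ and $\log p$ can exceed the number of clusters. Under a Lindeberg-type condition, nondegenerate contrasts are asymptotically normal and their sandwich variance estimates are consistent. Examples show that the sparsity condition cannot in general be relaxed, and that under two moments the penalty level has the exact worst-case order.

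**Key words:** correlated data; diverging cluster size; GEE; oracle property; sandwich variance; SCAD; variable selection.

## 1. Introduction

Many longitudinal studies follow a modest number of subjects very closely. A wearable device produces thousands of measurements per person, and a multicenter study may have a few dozen hospitals with thousands of patients each. The number of relevant covariates can then exceed the number of independent clusters. Generalized estimating equations (GEE; Liang and Zeger, 1986) are attractive for such data because they do not model the joint distribution within a cluster. This raises the question of how large a model can be selected and estimated when the dependence is controlled through correlations alone.

Xie and Yang (2003) developed GEE theory for large clusters, and Hansen and Lee (2019) treated general clustered samples, in both cases with a fixed number of parameters. Wang (2011) let the number of covariates diverge. Penalized estimating equations were studied by Fu (2003) and Johnson, Lin and Zeng (2008). Our starting point is Theorem 1 of Wang, Zhou and Qu (2012), henceforth WZQ. It gives an approximate solution with the oracle property for a fixed cluster size, $p=O(n)$, $s=o(n^{1/3})$ and a penalty level $\lambda\gg s(\log n)^2/\sqrt n$, among other conditions.

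Later work has relaxed these rates. Green et al. (2021) allowed exponentially many covariates in a single-index model. For clusters of fixed size, Zhou and Zhang (2026) allowed learned, covariate-dependent weights, with $s=o(n^{1/3})$ and $\lambda\gg(s+\sqrt{\log p})\log n/\sqrt n$. Gauss and Nagler (2026) gave a general theory of penalized estimating equations, including an extension to dependent data. In linear regression their normality result covers dimensions $o(\sqrt{n/\log n})$. We know of no oracle theorem for penalized GEE in which the model may outgrow the number of clusters while only the correlations within clusters are restricted.

We prove such a theorem for the estimating equations of WZQ, without modifying them. It has three new aspects.

* The sparsity condition is $s=o(\sqrt{N/\gamma})$. At this boundary the oracle estimator can cease to exist, even for binary responses that are pairwise independent.
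* The penalty level is an explicit function of the cluster size, the dependence and the number of moments. In the worst case, the admissible $\log p$ grows only logarithmically with the cluster size, whereas the admissible $s$ grows like its square root when $\gamma$ is bounded.
* Under a Lindeberg-type condition, sandwich confidence intervals for a given nondegenerate contrast remain valid when $s\gg n$, although the sandwich matrix is then singular.

For fixed cluster size, our rate conditions reduce to $s=o(\sqrt n)$ and $\lambda\gg\sqrt{(s+\log p)/n}$, and no exponential moment is needed.

Sections 2 and 3 introduce the equations. Section 4 states the asymptotic theory, Section 5 gives the lower bounds, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

## 2. Generalized estimating equations

### 2.1 *Notation and preliminaries*

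We observe independent response vectors $Y_i\in\mathbb R^{m_i}$ with nonrandom $m_i\times p$ covariate matrices $X_i$, $i=1,\dots,n$. Put
$$N=\sum_i m_i,\qquad m=\max_i m_i,\qquad \bar n=N/m,$$
so that $\bar n=n$ for equal cluster sizes. Limits are taken as $N\to\infty$, and all features of the model may depend on $N$. The letters $c$ and $C$ denote positive constants that do not. We write $\|\cdot\|$ for the Euclidean or spectral norm.

Stack the clusters into $Y$ and $X$, and index the observations by $t=1,\dots,N$. The marginal model is $EY_t=\mu(\theta_t)$ with $\theta=X\beta_0$. Write $\beta_0=(\beta_{10}^T,0^T)^T$, where the $s$ entries of $\beta_{10}$ are nonzero and $1\le s<p$. Let $Z$ and $Z_i$ consist of the first $s$ columns of $X$ and $X_i$, and let $z_t^T$ be the $t$th row of $Z$.

Let $A(\beta)=\mathrm{diag}\{\dot\mu((X\beta)_t)\}$ and $A=A(\beta_0)$. The standardized errors are $\epsilon=A^{-1/2}\{Y-\mu(\theta)\}$, with cluster blocks $\epsilon_i$. The matrix $R_{0i}=\mathrm{Cov}(\epsilon_i)$ is the true correlation matrix when the variance function is correct, which we do not require.

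Let $R_i(\tau)$ be working correlation matrices with a parameter $\tau$ of fixed dimension, estimated by $\hat\tau$. Let $Q(\tau)$ be block diagonal with blocks $R_i(\tau)^{-1}$. The estimating function is
$$S(\beta)=N^{-1}X^TA^{1/2}(\beta)\,Q(\hat\tau)\,A^{-1/2}(\beta)\{Y-\mu(X\beta)\}.\tag{1}$$
WZQ divide by $n$ instead of $N$, which changes $S$ by a constant factor when the cluster size is fixed.

### 2.2 *GEE with large clusters*

The *oracle estimator* is $\hat\beta=(\hat\beta_1^T,0^T)^T$, where $\hat\beta_1$ makes the first $s$ components of $S(\hat\beta)$ vanish. If there are several such vectors, we take the one nearest to $\beta_{10}$, breaking ties lexicographically. With $\bar\tau$ the limit of $\hat\tau$, define
$$\psi_i=Z_i^TA_i^{1/2}R_i(\bar\tau)^{-1}\epsilon_i,\qquad H=N^{-1}Z^TA^{1/2}Q(\bar\tau)A^{1/2}Z,\qquad M=N^{-1}\sum_i\mathrm{Cov}(\psi_i),$$
and $\bar\psi=N^{-1}\sum_i\psi_i$.

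Two numbers, specified in (C4) below, summarize the dependence. The first, $\gamma$, bounds the eigenvalues of the $R_{0i}$. The second, $\kappa\le\gamma$, measures the variance inflation that remains after weighting by the working correlation.

## 3. Penalized generalized estimating equations

Fix $a>2$. The derivative of the SCAD penalty (Fan and Li, 2001) is
$$q_\lambda(x)=\min\{\lambda,\ (a\lambda-x)_+/(a-1)\},\qquad x\ge0.$$
We call $\beta$ a *solution of the penalized GEE* if
$$S_j(\beta)=q_\lambda(|\beta_j|)\,\mathrm{sign}(\beta_j)\ \text{ when }\beta_j\ne0,\qquad |S_j(\beta)|\le\lambda\ \text{ when }\beta_j=0.\tag{2}$$
This is the usual subgradient form of the equations. In particular, $\hat\beta$ is a solution whenever
$$\|S(\hat\beta)\|_\infty\le\lambda\le\min_{j\le s}|\hat\beta_j|/a.\tag{3}$$
Verifying the optimality conditions at the oracle estimator is the approach taken by Kim, Choi and Oh (2008) for least squares.

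## 4. Asymptotic theory for penalized GEE with large clusters

We use the following conditions, in which $\rho>0$ and $\nu\in[2,\infty]$ are fixed.

**(C1)** The entries of $X$ are bounded by $C$, $\|Z\|^2\le CN$, and $\lambda_{\min}(H)\ge c$.

**(C2)** For every $t$, the function $\dot\mu^{1/2}$ extends holomorphically to a neighborhood of the closed complex disc with center $\theta_t$ and radius $\rho$. Its modulus on this disc lies in $[c,C]$.

**(C3)** $\hat\tau\to\bar\tau$ in probability. The matrix $Q(\tau)$ extends holomorphically to a neighborhood of the complex polydisc $D=\{\|\tau-\bar\tau\|_\infty\le\rho\}$, and its absolute row sums on $D$ are at most $C$.

**(C4)** $\max_t\|\epsilon_t\|_{L^\nu}\le C$. There are numbers $1\le\kappa\le\gamma\le m$ such that, for all $i$,
$$\|R_{0i}\|\le C\gamma,\qquad \sup_{\tau\in D}\|R_i(\tau)^{-1}R_{0i}^{1/2}\|^2\le C\kappa.$$

**(C5)** $\gamma s^2/N\to0$.

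*Remark 1.* Condition (C2) always holds for the identity link. It holds for any canonical exponential family if the $\theta_t$ stay in a compact subset of the interior of the natural parameter space. Condition (C3) requires no rate for $\hat\tau$. For arbitrary cluster sizes it covers independence, AR(1) with $|\bar\tau|<1$, and the exchangeable structure with $0<\bar\tau<1$. For a fixed cluster size it covers any estimated matrix with a positive definite limit, by taking the entries of the inverse as $\tau$.

*Remark 2.* One can always take $\kappa=\gamma$. The choice $\kappa=\gamma=m$ permits arbitrary dependence within clusters, while uniformly summable correlations give $\kappa=\gamma=1$. If the true and working structures are both exchangeable, with $0<\bar\tau<1$, one can take $\gamma=m$ and $\kappa=1$. In that case (C1) requires the weighted covariates to vary within clusters.

To define the penalty level, let $k$ be the unique positive solution of
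$$k\log\Big\{e+\frac m\kappa\Big(\frac k{\bar n}\Big)^{1-2/\nu}\Big\}=\log p,\tag{4}$$
with $1/\infty=0$, and set
$$\phi=\min\Big\{\sqrt{\frac{\kappa p}N},\ \sqrt{\frac{\kappa\log p}N}+\Big(\frac k{\bar n}\Big)^{1-1/\nu}\Big\},\qquad \lambda^*=\sqrt{\frac{\kappa s}N}+\phi.\tag{5}$$

**Theorem 1:** *Assume (C1)–(C5).*

*(1) The oracle estimator exists with probability tending to one, and*
$$\|\hat\beta-\beta_0\|=O_p(\sqrt{\kappa s/N}),\qquad \|S(\hat\beta)\|_\infty=O_p(\lambda^*).$$

*(2) If $\lambda/\lambda^*\to\infty$ and $\min_{j\le s}|\beta_{0j}|\ge(a+1)\lambda$, then with probability tending to one $\hat\beta$ solves the penalized GEE (2) and $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta_0)$.*

*(3) For every sequence of nonrandom unit vectors $\alpha\in\mathbb R^s$,*
$$\alpha^T(\hat\beta_1-\beta_{10})=\alpha^TH^{-1}\bar\psi+o_p(\sqrt{\kappa/N}).$$

Theorem 1 does not require the number of clusters to diverge. A normal limit needs more than a bound on correlations. For example, take a linear model whose only relevant covariate is an intercept, use working independence, and let $\epsilon_i$ be a randomly chosen and randomly signed row of a Sylvester–Hadamard matrix of order $m$. Then $R_{0i}=I$, yet $\hat\beta_1=\beta_{10}$ with probability at least $1-n/m$. We therefore add a Lindeberg-type condition.

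**(C6)** $L:=\max_i\|Z_i\|^2/N\to0$. The variables $\{b^TR_i(\bar\tau)^{-1}\epsilon_i\}^2/\kappa$, indexed by $N$, $i$ and unit vectors $b$, are uniformly integrable.

Let $\hat H$ and $\hat\psi_i$ be $H$ and $\psi_i$ with $(\hat\beta,\hat\tau)$ in place of $(\beta_0,\bar\tau)$, and let $\hat M=N^{-1}\sum_i\hat\psi_i\hat\psi_i^T$. The asymptotic variance of a contrast and its sandwich estimate are
$$\sigma^2=\alpha^TH^{-1}MH^{-1}\alpha,\qquad \hat\sigma^2=\alpha^T\hat H^{-1}\hat M\hat H^{-1}\alpha.$$

**Theorem 2:** *Assume (C1)–(C6). For every sequence of nonrandom unit vectors $\alpha$ with $\sigma^2\ge c\kappa$,*
$$\sqrt N\,\alpha^T(\hat\beta_1-\beta_{10})/\sigma\to\mathcal N(0,1)\ \text{ in distribution},\qquad \hat\sigma/\sigma\to1\ \text{ in probability}.$$
*If $\lambda_{\min}(M)\ge c\kappa$, then $\sqrt N\,\alpha^TM^{-1/2}H(\hat\beta_1-\beta_{10})\to\mathcal N(0,1)$ in distribution for every sequence of nonrandom unit vectors $\alpha$.*

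*Remark 3.* For the identity, logit and log links, and for any other link satisfying (C2), these results contain Theorem 1 of WZQ. Their conditions (A1)–(A7) imply the other conditions above, with $\kappa=\gamma=1$, $\nu=2$ and $\lambda_{\min}(M)\ge c$. They also give $\lambda^*\le C\sqrt{(s+\log p)/n}=o(\lambda/\log n)$. Hence their bound $\lambda/\log n$ on the inactive equations follows from Theorem 1(1).

*Remark 4.* If $\nu=2$ and $p\ge e+m/\kappa$, then
$$\lambda^*\asymp\sqrt{\frac{\kappa s}N}+\sqrt{\frac{\log p}{\bar n\log(e+m/\kappa)}}.$$
For every $\nu$, if $\bar n\to\infty$ and (C5) holds, then
$$\lambda^*\to0\quad\text{if and only if}\quad\log p=o\{\bar n\log(e+m/\kappa)\}.\tag{6}$$

*Remark 5.* For binary responses one can take $\nu=\infty$. As long as $m\log p\le\kappa\bar n$, we have $\lambda^*\asymp\sqrt{\kappa(s+\log p)/N}$, so the effective sample size is $N/\kappa$. As an example with much larger clusters, let $m_i=n^3$ and $\gamma=1$, and let $p$ be any fixed power of $n$. Then every $s=o(n^2)$ is allowed, and $\lambda^*=O(1/n)$. Coefficients of size $s^{-1/2}$ therefore satisfy Theorem 1(2) for a suitable $\lambda$.

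## 5. Sharpness of the conditions

The next theorem examines the penalty level in part (1) and the sparsity condition in parts (2) and (3). The divisibility assumptions allow the use of Hadamard matrices.

**Theorem 3:** *Use working independence. Let all clusters have size $m$, let $\gamma=\kappa$ be an integer, and let $m/\kappa\ge2$ be a power of two.*

*(1) Let $\nu\in[2,\infty]$, $p\ge4s$ and $\kappa s^2=o(N)$. There are a constant $c>0$ and linear models satisfying (C1)–(C5), with all nonzero coefficients equal to one, that have the following property for large $N$. With probability at least $c$, there is no $\lambda\le c\min(1,\phi)$ for which (2) has a solution supported on $\{1,\dots,s\}$. If $\nu=2$, the same holds with $\lambda^*$ in place of $\phi$.*

*(2) Let $n$ be a power of two and $s$ a power of four, with $n\le s\le N/(2\kappa)$. There is a logistic model for binary responses, satisfying (C1)–(C4) with $\nu=\infty$, in which the oracle estimator fails to exist with probability at least $1-\exp\{-\kappa s^2/(2N)\}$.*

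*(3) Let $n\to\infty$, let $s$ be a power of four dividing $N/\kappa$, and let $\kappa s^2/N\to c_0\in(0,\infty)$. There are logistic models satisfying (C1)–(C4) and (C6), and unit vectors $\alpha$ with $\sigma^2=16\kappa/3$, for which*
$$\sqrt N\,\alpha^T(\hat\beta_1-\beta_{10})/\sigma\to\mathcal N(-\sqrt{c_0/3},\,1)\quad\text{in distribution}.$$

When $\kappa=1$, the responses in part (2) are pairwise independent, so the mean, the variance and the working correlation are all correctly specified. The construction uses the classical link between Hadamard matrices and pairwise independence (Lancaster, 1965). Part (3) is the incidental-parameter bias of Neyman and Scott (1948), at the square-root boundary familiar from Portnoy (1988). We include it because it also applies to clusters of bounded size.

## 6. Discussions

Large clusters affect estimation and selection differently. A bound on the correlations lets the true model grow as if there were $N/\gamma$ independent observations. The same bound does not prevent a cluster's errors from occasionally aligning with an irrelevant covariate. Such alignments produce the term involving $k$ in (5), and they explain the logarithm of the cluster size in (6).

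Like the theorem of WZQ, Theorem 1 asserts that a good solution exists. It does not say which solution an algorithm finds, and it does not cover a data-driven $\lambda$. Two questions of sharpness are also left open. We prove that the term $\sqrt{\kappa s/N}$ in $\lambda^*$ is necessary only for $\nu=2$, and that (C5) is necessary only for $\kappa=\gamma$.

## Supplementary Materials

The proofs rest on two devices. The first writes an analytic function of $z_t^T\delta$ as a linear functional of the tensor powers of $\delta$, as in kernel methods (for example, Shalev-Shwartz, Shamir and Sridharan, 2011). This gives uniform bounds from covariances alone. The second is an inequality that bounds the second-moment matrix of the estimation error in terms of itself.

### S1. *Three lemmas*

Put $\zeta=s\sqrt{\gamma/N}$, which tends to zero by (C5). Choose $\eta\to0$ such that $P(\|\hat\tau-\bar\tau\|_\infty\le\eta)\to1$. Define
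$$r_0=\sqrt{\kappa s/N},\qquad r=\zeta^{-1/2}r_0,\qquad\omega=\eta+\zeta^{1/2},$$
and let $\mathcal U=\{(\delta,\tau):\delta\in\mathbb R^s,\ \|\delta\|\le r,\ \|\tau-\bar\tau\|_\infty\le\eta\}$, with $\tau$ real. Then
$$r\sqrt s\le\omega\to0,\qquad r\sqrt{s\gamma}\le\omega\sqrt\kappa.\tag{7}$$
Throughout, $N$ is large. Write $u_t=z_t^T\delta$. Since $\|z_t\|\le C\sqrt s$, we have $\max_t|u_t|\le C\omega$ on $\mathcal U$.

Expand $Q(\tau)=\sum_l(\tau-\bar\tau)^lB_l$ over multi-indices $l$. The $B_l$ are real, symmetric and block diagonal, with blocks $B_{li}$. Absolute values of vectors and matrices are taken entrywise. By Cauchy's estimates, the row sums of $|B_l|$ are at most $C\rho^{-|l|}$, and
$$\big\||B_l|\big\|\le C\rho^{-|l|},\qquad\|B_{li}R_{0i}^{1/2}\|\le C\sqrt\kappa\,\rho^{-|l|}.\tag{8}$$
The symmetric matrix $B=\sum_l(\rho/2)^{|l|}|B_l|$ has bounded row sums, and $|Q(\tau)|\le B$ entrywise on $\mathcal U$.

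Define
$$f_t(u)=\dot\mu^{1/2}(\theta_t+u),\qquad g_t(u)=\frac{f_t(0)}{f_t(u)},\qquad h_t(u)=\frac{\mu(\theta_t+u)-\mu(\theta_t)}{f_t(u)}.$$
Consider $\beta=((\beta_{10}+\delta)^T,0^T)^T$ and working parameter $\tau$. The contribution of cluster $i$ to the first $s$ components of $NS(\beta)$ is
$$E_i(\delta,\tau)-H_i(\tau)\delta-T_i(\delta,\tau),\tag{9}$$
where $H_i(\tau)=Z_i^TA_i^{1/2}R_i(\tau)^{-1}A_i^{1/2}Z_i$ and, with $t,t'$ ranging over cluster $i$,
$$E_i=\sum_{t,t'}z_tf_t(u_t)Q_{tt'}(\tau)g_{t'}(u_{t'})\epsilon_{t'},$$
$$T_i=\sum_{t,t'}z_tQ_{tt'}(\tau)\{f_t(u_t)h_{t'}(u_{t'})-f_t(0)f_{t'}(0)u_{t'}\}.$$
Note that $E_i(0,\bar\tau)=\psi_i$. For a unit vector $v\in\mathbb R^s$ we write $y=Zv$ and $w=|y|+B|y|$. By (C1), $\|y\|^2+\|w\|^2\le CN$.

**Lemma 1:** *For a nonrandom unit vector $v$, let $\Delta_i=v^T\{E_i(\delta,\tau)-\psi_i\}$. Both $\sup_{\mathcal U}|\sum_i\Delta_i|$ and $\sup_{\mathcal U}(\sum_i\Delta_i^2)^{1/2}$ have $L^2$ norm at most $C\omega\sqrt{\kappa N}$.*

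*Proof.* By (C2), the Taylor coefficients of $f_t$ and $g_t$ at zero satisfy $|f_{td}|+|g_{td}|\le C\rho^{-d}$. On $\mathcal U$ we have the absolutely convergent expansion
$$\Delta_i=\sum_{(d,d',l)\ne0}(\tau-\bar\tau)^l\big\langle\Theta_i^{dd'l},\delta^{\otimes(d+d')}\big\rangle.$$
Here $\Theta_i^{dd'l}=\sum_{t'}\epsilon_{t'}G_{t'}$, the sum being over cluster $i$, with nonrandom tensors
$$G_{t'}=\sum_ty_tf_{td}(B_l)_{tt'}g_{t'd'}\;z_t^{\otimes d}\otimes z_{t'}^{\otimes d'}.$$
Their Euclidean norms satisfy $\|G_{t'}\|\le C(C\sqrt s)^{d+d'}(|B_l||y|)_{t'}$. We use independence of the clusters, apply $\|R_{0i}\|\le C\gamma$ to each tensor coordinate, and then use (8). This gives
$$E\Big\|\sum_i\Theta_i^{dd'l}\Big\|^2=\sum_iE\|\Theta_i^{dd'l}\|^2\le C\gamma\sum_{t'=1}^N\|G_{t'}\|^2\le C\gamma N(C\sqrt s)^{2(d+d')}\rho^{-2|l|}.$$
When $d=d'=0$, we have $\Theta_i^{00l}=v^TZ_i^TA_i^{1/2}B_{li}\epsilon_i$, and the second bound in (8) replaces $\gamma$ by $\kappa$.

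Since $\|\delta^{\otimes(d+d')}\|\le r^{d+d'}$, the Cauchy–Schwarz and Minkowski inequalities bound both $L^2$ norms by
$$C\sqrt{\kappa N}\sum_{l\ne0}(\eta/\rho)^{|l|}+C\sqrt{\gamma N}\sum_l\sum_{d+d'\ge1}(\eta/\rho)^{|l|}(Cr\sqrt s)^{d+d'}.$$
This is at most $C\sqrt N(\eta\sqrt\kappa+r\sqrt{s\gamma})$, and (7) finishes the proof. ∎

**Lemma 2:** *For every unit vector $v$ there is a nonrandom positive semidefinite matrix $K_v$ such that $\mathrm{tr}(K_v^2)\le Cs$ and, on $\mathcal U$,*
$$N^{-1}\sum_i|v^TT_i(\delta,\tau)|\le\delta^TK_v\delta.$$

*Proof.* We have $f_t(u)=f_t(0)+O(|u|)$ and $h_t(u)=f_t(0)u+O(u^2)$, uniformly in $t$. The left side is therefore at most
$$CN^{-1}\sum_{t,t'}|y_t|B_{tt'}(u_t^2+u_{t'}^2)\le C_1N^{-1}\sum_tw_tu_t^2.$$
Take $K_v=C_1N^{-1}\sum_tw_tz_tz_t^T$. Using $2w_tw_{t'}\le w_t^2+w_{t'}^2$ and $\|Zz_t\|^2\le CNs$,
$$\mathrm{tr}(K_v^2)=\frac{C_1^2}{N^2}\sum_{t,t'}w_tw_{t'}(z_t^Tz_{t'})^2\le\frac{C_1^2}{N^2}\sum_tw_t^2\|Zz_t\|^2\le Cs.\qquad∎$$

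The third lemma combines truncation with the inequality of Bennett (1962). Sharp maximal inequalities of this kind are studied by Basu and Kuchibhotla (2025). We prove the form that we need.

**Lemma 3:** *Let $\xi_i\in\mathbb R^p$ be independent and centered, and put $F_i=\|\xi_i\|_\infty$. Suppose that $\sum_iEF_i^\nu\le\bar n$, or that $F_i\le1$ if $\nu=\infty$. Suppose also that $\max_j\sum_iE\xi_{ij}^2\le V:=\bar n\kappa/m$. Then $E\|\sum_i\xi_i\|_\infty\le C\bar n\phi$.*

*Proof.* Bounding the maximum by the Euclidean norm gives the bound $\sqrt{pV}=\bar n\sqrt{\kappa p/N}$.

For the other bound, let $b=(\bar n/k)^{1/\nu}$. After centering, the terms $\xi_iI(F_i>b)$ contribute at most $2\bar nb^{1-\nu}=2kb$. They vanish if $\nu=\infty$. The remaining centered terms are bounded by $2b$, and their variances in each coordinate sum to at most $V$. If $U_j$ is their sum in coordinate $j$, Bennett's bound gives, for $z>0$,
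$$\log E\exp\{\pm zU_j/(2b)\}\le V(e^z-1-z)/(4b^2).$$

Put $x=kb^2/V=(m/\kappa)(k/\bar n)^{1-2/\nu}$. By (4), $\log(2p)\le2k\log(e+x)$. Jensen's inequality now yields
$$E\max_j|U_j|\le\frac{2kb}z\Big\{2\log(e+x)+\frac{e^z-1-z}{4x}\Big\}.$$
If $x\ge1$, the choice $z=\log(e+x)$ gives $Ckb$. If $x<1$, the choice $z=\sqrt x$ gives $C\sqrt{kV}\le C\sqrt{V\log p}$. Finally, $kb=\bar n(k/\bar n)^{1-1/\nu}$ and $\sqrt V=\bar n\sqrt{\kappa/N}$. ∎

### S2. *Proof of Theorem 1*

*Step 1: existence.* Let
$$H(\tau)=N^{-1}\sum_iH_i(\tau)=\sum_l(\tau-\bar\tau)^lH^{(l)}.$$
Then $H^{(0)}=H$ and $\|H^{(l)}\|\le C\rho^{-|l|}$. By (9), the oracle equations are
$$H\delta=\bar\psi+W_1(\delta)-W_2(\delta)-W_3(\delta),\tag{10}$$
where
$$W_1=N^{-1}\sum_i\{E_i(\delta,\hat\tau)-\psi_i\},\qquad W_2=\{H(\hat\tau)-H\}\delta,\qquad W_3=N^{-1}\sum_iT_i(\delta,\hat\tau).$$

By (C1) and (C4), $E(v^T\bar\psi)^2\le C\kappa/N$ for every unit vector $v$. Applying this and Lemma 1 to the $s$ coordinate vectors gives
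$$\Xi:=\|\bar\psi\|+\sup_{\mathcal U}\Big\|N^{-1}\sum_i(E_i-\psi_i)\Big\|=O_p(r_0).$$
For $(\delta,\hat\tau)\in\mathcal U$ we have $\|W_2\|\le C\eta\|\delta\|$. Since $\|K_v\|\le C\sqrt s$, Lemma 2 and (7) give $\|W_3\|\le C\omega\|\delta\|$. Hence, for a constant $C_2$,
$$\|H^{-1}(\bar\psi+W_1-W_2-W_3)\|\le C_2\Xi+\|\delta\|/2.$$

The event $\Omega=\{\|\hat\tau-\bar\tau\|_\infty\le\eta,\ 2C_2\Xi\le r\}$ has probability tending to one. On $\Omega$, Brouwer's theorem gives a solution of (10) in the ball of radius $2C_2\Xi$. Thus $\hat\delta=\hat\beta_1-\beta_{10}$ exists on $\Omega$, has norm at most $r$ there, and has norm $O_p(r_0)$.

*Step 2: linearization.* For a random vector $U\in\mathbb R^s$, define the seminorm
$$[U]=\sup_{\|v\|=1}\{E(v^TU)^2I_\Omega\}^{1/2},$$
where $v$ is nonrandom. For a nonrandom matrix $K$,
$$[KU]\le\|K\|\,[U],\qquad E\|KU\|^2I_\Omega\le\mathrm{tr}(K^TK)\,[U]^2.\tag{11}$$

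We evaluate (10) at $\hat\delta$. We already have $[\bar\psi]\le C\sqrt{\kappa/N}$, and Lemma 1 gives $[W_1]\le C\omega\sqrt{\kappa/N}$. The power series for $H(\tau)$ gives
$$[W_2]\le\sum_{l\ne0}\eta^{|l|}\|H^{(l)}\|\,[\hat\delta]\le C\eta[\hat\delta].$$
By Lemma 2, $|v^TW_3|\le r\|K_v\hat\delta\|$ on $\Omega$. Hence (11) gives $[W_3]\le Cr\sqrt s\,[\hat\delta]$. Altogether,
$$[\hat\delta]\le C\sqrt{\kappa/N}+C\omega[\hat\delta].$$
Because $[\hat\delta]\le r$ is finite and $\omega\to0$, the last term can be absorbed on the left. Substituting the result into the bounds for $W_2$ and $W_3$, we obtain
$$[\hat\delta]\le C\sqrt{\kappa/N},\qquad[\hat\delta-H^{-1}\bar\psi]\le C\omega\sqrt{\kappa/N}.\tag{12}$$
This proves part (3).

*Step 3: the inactive equations.* Let $u=Z\hat\delta$. The entries of $X$ are bounded, and $f_t,g_t,h_t$ are uniformly bounded and Lipschitz near zero. On $\Omega$, therefore,
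$$\|S(\hat\beta)-S(\beta_0)\|_\infty\le\frac CN\sum_{t,t'}B_{tt'}(1+|\epsilon_{t'}|)(|u_t|+|u_{t'}|)\le C\Big(1+\frac{\|\epsilon\|}{\sqrt N}\Big)\|\hat\delta\|.$$
The right side is $O_p(r_0)$. Also, on $\Omega$,
$$\|S(\beta_0)\|_\infty\le\sum_l\eta^{|l|}\|N^{-1}X^TA^{1/2}B_l\epsilon\|_\infty.$$

Fix $l$ and take $\xi_i=c\rho^{|l|}X_i^TA_i^{1/2}B_{li}\epsilon_i/m$ with a small constant $c$. Then $F_i\le cC\|\epsilon_i\|_1/m$, so $\|F_i\|_{L^\nu}\le m_i/m\le1$. These bounds sum to $\bar n$, which gives the envelope condition of Lemma 3. By (8), $\sum_iE\xi_{ij}^2\le\kappa N/m^2=V$. Lemma 3 therefore bounds the expectation of the $l$th term by $C(\eta/\rho)^{|l|}\phi$. Summing over $l$ gives $\|S(\beta_0)\|_\infty=O_p(\phi)$, and part (1) follows.

Under the assumptions of part (2), both $\|S(\hat\beta)\|_\infty$ and $\|\hat\delta\|$ are $o_p(\lambda)$. Hence (3) holds and the signs are correct, with probability tending to one. ∎

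*Proof of the claims in Remark 4.* Put $m_0=m/\kappa$, so that $\kappa/N=1/(\bar nm_0)$ and $\log(e+m_0)\le2m_0$. If $\nu=2$, then $k=\log p/\log(e+m_0)$, so $\kappa\log p/N\le2k/\bar n$. If also $p\ge e+m_0$, then $k\ge1$ and $p/m_0\ge e^{k-1}\ge k$. Thus $\phi\asymp\sqrt{k/\bar n}$.

Now let $\nu$ be arbitrary. If $k\ge\varepsilon\bar n$ with $0<\varepsilon\le1$, then (4) and concavity give
$$\log p\ge\varepsilon\bar n\log(e+\varepsilon m_0)\ge\varepsilon^2\bar n\log(e+m_0).$$
So the right side of (6) implies $k/\bar n\to0$. It also implies $\kappa\log p/N\to0$, and hence $\lambda^*\to0$. Conversely, suppose that $\phi\to0$. Every subsequence has a further subsequence along which either $p\le\bar nm_0$ or $k=o(\bar n)$. Each alternative gives $\log p=o\{\bar n\log(e+m_0)\}$. ∎

### S3. *Proof of Theorem 2*

*Step 1: normality.* Let $v_0=H^{-1}\alpha$ and $b_i=A_i^{1/2}Z_iv_0$. Then $\sum_i\|b_i\|^2\le CN$ and $\max_i\|b_i\|^2\le CLN$. By (C6), $v_0^T\psi_i=\sqrt\kappa\,\|b_i\|\chi_i$, where the $\chi_i^2$ are uniformly integrable. The variances of the $v_0^T\psi_i$ sum to $N\sigma^2\ge c\kappa N$. The Lindeberg ratio at level $\varepsilon$ is therefore at most
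$$C\max_iE\chi_i^2I(\chi_i^2>c\varepsilon^2/L)\to0.$$
The Lindeberg–Feller theorem and Theorem 1(3) give the normal limit. Applying it to the unit vector proportional to $HM^{-1/2}\alpha$ gives the last assertion of the theorem.

Under the Lindeberg condition, the sum of squares of independent centered variables divided by its mean tends to one in probability (Raikov's theorem). Thus
$$\sum_i(v_0^T\psi_i)^2/(N\sigma^2)\to1\quad\text{in probability}.\tag{13}$$

*Step 2: nonrandom directions.* Define the random seminorms
$$\Gamma(v)=\Big\{\frac1{\kappa N}\sum_i(v^T\hat\psi_i)^2\Big\}^{1/2},\qquad\Gamma_0(v)=\Big\{\frac1{\kappa N}\sum_i(v^T\psi_i)^2\Big\}^{1/2}.$$
The vector $\hat\psi_i$ is (9) evaluated at $(\hat\delta,\hat\tau)$. Let $v$ be a nonrandom unit vector. We bound the contribution of each term of (9) to the $L^2$ norm of $\{\Gamma(v)-\Gamma_0(v)\}I_\Omega$.

The terms $E_i-\psi_i$ contribute at most $C\omega$, by Lemma 1. For the terms $T_i$, Lemma 2 gives $\{\sum_i(v^TT_i)^2\}^{1/2}\le Nr\|K_v\hat\delta\|$, so they contribute at most $C\omega$ by (11) and (12). For the remaining terms, let $H_{il}=Z_i^TA_i^{1/2}B_{li}A_i^{1/2}Z_i$. By (12),
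$$E\sum_i(v^TH_{il}\hat\delta)^2I_\Omega\le\frac{C\kappa}N\sum_i\|H_{il}v\|^2\le C\kappa L\rho^{-2|l|}\sum_i\|Z_iv\|^2\le C\kappa NL\rho^{-2|l|}.$$
After summing the series in $l$, the terms $H_i(\hat\tau)\hat\delta$ contribute at most $C\sqrt L$. By homogeneity, for every nonrandom $v$,
$$\|\{\Gamma(v)-\Gamma_0(v)\}I_\Omega\|_{L^2}\le C(\omega+\sqrt L)\|v\|,\qquad\|\Gamma(v)I_\Omega\|_{L^2}\le C\|v\|.\tag{14}$$

*Step 3: the estimated direction.* On a complex polydisc of some fixed radius $\rho_1>0$ about $\bar\tau$, the matrix $H(\tau)$ is invertible with bounded inverse. Cauchy's estimates give, on $\Omega$,
$$\tilde v:=H(\hat\tau)^{-1}\alpha=\sum_l(\hat\tau-\bar\tau)^lv_l,\qquad\|v_l\|\le C\rho_1^{-|l|},$$
with nonrandom $v_l$. By (14), $\Gamma(\tilde v-v_0)=O_p(\eta)$.

Let $\hat v=\hat H^{-1}\alpha$ and $u=Z\hat\delta$. On $\Omega$ we have $\|\hat H-H(\hat\tau)\|\le C\max_t|u_t|\le C\omega$, so $\|\hat H^{-1}\|\le C$. For a nonrandom unit vector $v$, we can write $\{\hat H-H(\hat\tau)\}v=N^{-1}Z^Tx$ with
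$$|x_t|\le C\sum_{t'}B_{tt'}(|u_t|+|u_{t'}|)|y_{t'}|.$$
Hence $\|x\|^2\le C\sum_tw_t^2u_t^2$. By (12), $Eu_t^2I_\Omega\le Cr_0^2$, and therefore
$$E\|\{\hat H-H(\hat\tau)\}v\|^2I_\Omega\le Cr_0^2.$$
We apply this to each $v_l$ in the identity $\hat v-\tilde v=-\hat H^{-1}\{\hat H-H(\hat\tau)\}\tilde v$, and obtain $\|\hat v-\tilde v\|=O_p(r_0)$. With $e_1,\dots,e_s$ the coordinate vectors, (14) now gives
$$\Gamma(\hat v-\tilde v)\le\|\hat v-\tilde v\|\Big\{\sum_j\Gamma(e_j)^2\Big\}^{1/2}=O_p(r_0\sqrt s)=o_p(1).$$
Thus $\hat\sigma/\sqrt\kappa=\Gamma(\hat v)=\Gamma_0(v_0)+o_p(1)$. Since $\sigma^2\ge c\kappa$, (13) completes the proof. ∎

### S4. *Proof of Theorem 3*

We construct models with clusters of size $m_0=m/\kappa$, with $N_0=N/\kappa$ observations, and with $\|R_{0i}\|\le1$. We then repeat each observation $\kappa$ times within its cluster. Under working independence this leaves $S$ unchanged and gives $\|R_{0i}\|\le\kappa$. Covariate values that are not specified are zero.

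A Hadamard matrix has entries $\pm1$ and orthogonal rows. Sylvester's construction gives one whose first row is all ones, for every order that is a power of two. For order $4^d$, let $P'$ be Sylvester's matrix and let $P=(\mathbf 1\mathbf 1^T-2I_4)^{\otimes d}$. Then $P$ is a symmetric Hadamard matrix with row sums $2^d$, and all entries of $P'P^T$ equal $\pm2^d$. These facts are immediate for $d=1$ and are preserved by Kronecker products.

*Part (1).* Split each cluster into two halves. On the first halves, the errors are independent random signs. The relevant covariates there cycle through the rows of twice a Hadamard matrix of order in $[s,2s)$, restricted to $s$ columns. An incomplete last cycle is set to zero. Complete cycles cover at least $N_0/4$ observations, so $I\preceq H\preceq4I$.

Put $\Lambda=\|S(\hat\beta)\|_\infty$. A solution of (2) supported on $\{1,\dots,s\}$ is a stationary point of the SCAD-penalized least squares criterion in those coordinates. This criterion is strictly convex, because $H\succeq I$ and the concavity of the penalty is at most $1/(a-1)<1$. By Theorem 1, $\min_{j\le s}|\hat\beta_j|\ge1/2$ with probability tending to one. On that event, for all $\lambda\le1/(2a)$, the only possible such solution is $\hat\beta$, and it is not a solution if $\lambda<\Lambda$.

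It remains to bound $\Lambda$ from below with probability at least $c$. We give three choices for the second halves, whose errors are independent of those on the first halves.

*Construction A.* Use independent random signs as errors. Let $k_0=\min\{\lfloor\log_2(p/2)\rfloor,N_0/2\}$. Form $k_0$ disjoint blocks of $\lfloor N_0/(2k_0)\rfloor$ observations each. As irrelevant covariates, take all $2^{k_0}$ sign patterns that are constant on the blocks.

Then $N_0\Lambda$ is the sum of the absolute values of the block sums of the errors. Its mean is at least $c\sqrt{k_0N_0}$, by Khintchine's inequality, and its second moment is at most $k_0N_0$. The Paley–Zygmund inequality gives, with probability at least $c$,
$$\Lambda\ge c\min\{1,\sqrt{\log p/N_0}\}.\tag{15}$$

*Construction B.* Take integers $1\le k_0\le n$ and $1\le J\le m_0/2$ with $(2J)^{k_0}\le p/2$, to be specified below. Let $\mathcal H$ consist of $J$ rows of a Hadamard matrix of order $m_0/2$, together with their negatives. Put
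$$b=\min\Big\{(n/k_0)^{1/\nu},\ \sqrt{2Jn/(k_0m_0)}\Big\}.$$
Mark each cluster independently with probability $k_0/n$. The error vector on the second half of a marked cluster is $b$ times a uniform element of $\mathcal H$. On the second half of an unmarked cluster it is zero. These errors are centered and have $L^\nu$ norms at most one. Their covariance matrix has norm $b^2k_0m_0/(2Jn)\le1$.

The number of marked clusters lies in $[k_0/2,k_0]$ with probability at least $c$. For $k_0\ge16$, this follows from Chebyshev's inequality and the fact that the integer mean $k_0$ is a median of the binomial distribution. For $k_0<16$, the probability of exactly $k_0$ marks is at least $e^{-k_0}$.

Draw the second-half blocks of all $p-s$ irrelevant covariates independently and uniformly from $\mathcal H$. Given at most $k_0$ marks, a covariate matches the error pattern in every marked cluster with probability at least $(2J)^{-k_0}$. Some covariate therefore matches with probability at least $1-e^{-1}$. By Fubini's theorem, there is a nonrandom design for which $P\{\Lambda\ge k_0b/(4n)\}\ge c$.

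If $k\ge2$, choose
$$k_0=\min(n,\lfloor k/2\rfloor),\qquad J=\lceil(m_0/2)(k_0/n)^{1-2/\nu}\rceil.$$
Then $b=(n/k_0)^{1/\nu}$, and (4) gives $(2J)^{k_0}\le\sqrt p\le p/2$. If $k<2$, choose
$$k_0=1,\qquad J=\min\{\lceil(m_0/2)n^{2/\nu-1}\rceil,\lfloor p/4\rfloor\}.$$
Then $b\ge c\min\{n^{1/\nu},\sqrt{pn/m_0}\}$. In both cases, with probability at least $c$,
$$\Lambda\ge c\min\{1,\ \sqrt{p/N_0},\ (k/n)^{1-1/\nu}\}.\tag{16}$$
The larger of the bounds (15) and (16) is at least $c\min(1,\phi)$.

*Construction C, for $\nu=2$.* Let $s_0\in(s/4,s]$ be a power of four. Keep only $s-s_0$ of the relevant covariates on the first halves. On the second halves, let the other $s_0$ cycle through the $2s_0$ rows of $2P'$ and $2P$, both of order $s_0$. Only complete cycles are used, and they cover $N_1\in[N_0/4,N_0/2]$ observations. Again $I\preceq H\preceq4I$.

For $j\le s_0$, let the $j$th irrelevant covariate equal $\mathrm{sign}\{(P'P^T)_{jg}\}$ on the observations carrying row $g$ of $2P$. The errors on the second halves are independent. They equal $\pm\sqrt{N_0}$ with probability $1/(2N_0)$ each, and zero otherwise.

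With probability at least $1/16$, exactly one of these errors is nonzero and it occurs at an observation carrying a row of $2P'$, say row $j$. The residual at an observation carrying row $g$ of $2P$ is then $\mp\sqrt{N_0}\,(P'P^T)_{jg}/N_1$. Summing over these $N_1/2$ observations gives
$$\Lambda\ge\tfrac12\sqrt{s_0/N_0}\ge\tfrac14\sqrt{\kappa s/N}.$$
Choosing the best available construction for each $N$ proves part (1).

*Part (2).* Let $T=N_0/s$, which is a power of two dividing $m_0$. Divide the observations into $s$ groups of size $T$, each contained in one cluster. Give group $g$ the $g$th row of $P$, of order $s$, as its relevant covariates. Set $\beta_{10}=-(\log3)s^{-1/2}\mathbf 1$. Every response then has mean $1/4$, and $H=(3/16)I$.

Independently for each group, draw two independent vectors $h$ and $h'$ uniformly from the $2T$ signed rows of Sylvester's matrix of order $T$. Let $Y_t=(1+h_t)(1+h'_t)/4$. The coordinates of $h$ are symmetric and uncorrelated signs, so they are pairwise independent. The responses are therefore pairwise independent Bernoulli$(1/4)$ variables, and $R_{0i}=I$.

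Since $P$ is invertible, the oracle equations are equivalent to $\mu\{(P\beta_1)_g\}=\bar Y_g$ for all $g$, where $\bar Y_g$ is the group mean. They have no solution if some $\bar Y_g=0$. In each group this happens whenever $h=-\mathbf 1$, which has probability $1/(2T)$. Nonexistence thus has probability at least
$$1-\{1-1/(2T)\}^s\ge1-\exp\{-s^2/(2N_0)\}.$$

*Part (3).* Use the same $P$ and $\beta_{10}$, but assign the rows of $P$ cyclically to the observations and take independent Bernoulli$(1/4)$ responses. Then $L\le1/n+s/N_0\to0$. The variables in (C6) have bounded second moments, since they are squares of linear forms in independent bounded variables whose coefficient vectors have norm at most one. Hence (C6) holds. Take $\alpha=s^{-1/2}\mathbf 1$, for which $\sigma^2=16\kappa/3$.

Let $\bar Y_g$ be the mean of the $T=N_0/s$ responses carrying row $g$, and put $D_g=\bar Y_g-1/4$. Since $T\asymp s\to\infty$, Hoeffding's inequality gives $\max_g|D_g|\to0$ in probability. With probability tending to one, $\hat\beta_1$ therefore exists and $\alpha^T\hat\beta_1=s^{-1}\sum_g\mathrm{logit}(\bar Y_g)$. Taylor expansion gives
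$$\alpha^T(\hat\beta_1-\beta_{10})=\frac{16}{3s}\sum_gD_g-\frac{64}{9s}\sum_gD_g^2+O_p(T^{-3/2}).$$

Multiply by $\sqrt N/\sigma=\sqrt{3N_0}/4$. The first term converges in distribution to $\mathcal N(0,1)$. By Chebyshev's inequality, $Ts^{-1}\sum_gD_g^2\to3/16$ in probability, so the second term converges to $-\sqrt{c_0/3}$. The remainder vanishes because $\sqrt{N_0}\asymp T$. ∎
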